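# Specification testing without the curse of dimensionality for longitudinal data with Gaussian covariate trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study omnibus tests of the partially linear single-index model, and of other regression models of comparable entropy, when each of $n$ subjects is seen at about $m$ random times. The $q$ covariates form a stationary Gaussian process with separable covariance, whose monotone nonnegative correlation satisfies $1-\rho(\tau)\asymp\tau^\alpha$. The errors are independent of the covariates and may be arbitrarily correlated within subjects. We construct a test that detects every alternative of Gaussian Sobolev smoothness $s$ whose squared distance from the model exceeds a multiple of
$$\Big(\frac{q}{nm^2}\Big)^{\alpha s/(2\alpha s+1)}+\sqrt{\frac qn}\,\log n ,$$
for $q\le n^{1-\gamma}$ and polynomially bounded $m\ge2$. The exponents do not depend on the dimension. The test needs neither the covariate covariance nor the error covariance, and its null limit is standard normal. The rate is minimax optimal for sparse data once $q$ exceeds a constant. When $\alpha=2$ and $q/\log n\to\infty$, it is optimal for both sparse and dense data, including the logarithm. In contrast, if the covariates are independent across visits and $q\ge\log n$, no test improves on a logarithmic rate.

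## 1. Introduction

Consider $n$ independent subjects, the $i$th of which is observed at random times $t_{i1},\dots,t_{im_i}\in[0,1]$, and the regression model
$$Y_{ij}=f\big(V_i(t_{ij})\big)+e_{ij}.\tag{1.1}$$
Here $V_i=(Z_i^\top,X_i^\top)^\top$ is a covariate process of dimension $q=d+p$. The partially linear single-index model of Carroll et al. (1997) asserts that
$$f(z,x)=z^\top\beta+\eta(x^\top\theta)\tag{1.2}$$
for unknown vectors $\beta,\theta$ and an unknown link $\eta$. Liang et al. (2010) developed tests within this model for independent data. Chen, Li, Liang and Wang (2015) gave an estimation theory covering sparse and dense longitudinal data, and listed specification testing as a topic for future work.

In this paper we ask whether (1.2) itself can be checked against all smooth alternatives. One adopts (1.2) because a general function of $q$ variables cannot be estimated, and testing faces the same obstacle. With $N$ independent observations, the classical minimax separation rate for $s$-smooth alternatives on a cube is $N^{-2s/(4s+q)}$; see Guerre and Lavergne (2002), Ingster and Sapatinas (2009) and, for adaptation, Horowitz and Spokoiny (2001).

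Several methods address large $q$. Projection and dimension reduction tests are powerful against fixed directions of departure or alternatives with low-dimensional structure [Stute and Zhu (2005), Lavergne and Patilea (2008), Guo, Wang and Zhu (2016)]. Residual prediction tests are powerful when the departure can be partly learned [Janková et al. (2020)]. Neither kind can evade a minimax lower bound. For longitudinal data, Lin, Wei and Ying (2002) proposed checks based on cumulative residuals. Patilea and Saidi (2026) and Mostafaiy and Dawood (2026) studied tests for the mean as a function of time.

We show that repeated measurements change the problem. Suppose that the covariates follow a stationary Gaussian process with separable covariance, that the visit times are random, and that the errors are independent of the covariates. Then the dimension disappears from the exponent of the separation rate and enters only through the ratio $q/n$. For example, with differentiable trajectories and two visits per subject, every Lipschitz departure from (1.2) at a distance of order $(q/n)^{1/5}$ is detectable. If the covariates are instead independent across visits, as in Assumption 2(ii) of Chen et al. (2015), and $q\ge\log n$, the detectable distance for the same smoothness is at least of order $(\log n)^{-1/2}$.

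The main difficulty is the unknown error covariance. An omitted function of the covariates makes nearby residuals similar, but so does serial correlation of the errors. We separate the two by comparing subjects whose visits are about equally far apart in time. If the model is wrong, subjects whose covariates happened to move less tend to have more similar residuals. If it is right, they do not.

We also prove matching lower bounds for sparse data in all dimensions above a constant, and for dense data with differentiable trajectories when $q/\log n\to\infty$. The latter case has a transition of the kind found by Cai and Yuan (2011) in mean estimation. The dense rate contains a logarithm that cannot be removed.

Some ingredients have earlier sources.

- Lack-of-fit tests based on near replicates are classical [Neill and Johnson (1985)]. Close pairs also drive optimal variance estimation in Shen et al. (2020), and for independent data the resulting exponents deteriorate with the dimension [Aronow and Lopatto (2026)].
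- Bshouty et al. (2005) used correlated pairs to measure the Fourier weights of Boolean functions. Our identity (2.1) is the differential form of the Gaussian interpolation formula; see Houdré, Pérez-Abreu and Surgailis (1998).
- Sorting and differencing to remove a nuisance function is as in Yatchew (1997).
- Lower bounds in which a random mean imitates noise appear in Wang et al. (2008).

Section 2 constructs the test. Section 3 gives its null distribution and power, and Section 4 gives the lower bounds. Section 5 concludes. The regularity conditions are collected in Appendix A and the proofs in Appendix B.

## 2. Testing methodology

Let $\mu$ be the law of $V_i(t)$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable or of a function under $\mu$, and $\|\cdot\|=\|\cdot\|_2$. We test $H_0:f\in\mathcal F_0$ for a given class $\mathcal F_0$. Departures are measured up to an additive constant:
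$$\operatorname{dist}^2(f,\mathcal F_0)=\inf_{f_0\in\mathcal F_0}\operatorname{Var}_\mu(f-f_0).$$
When $\mu$ is Gaussian, $g=\sum_{k\ge0}g_k$ denotes the decomposition of $g\in L^2(\mu)$ into Hermite components of degree $k$.

For two covariate vectors $V,V'$ of one subject, put $D^\pm=|V\pm V'|^2$. If they are jointly Gaussian, each standard normal, with cross-covariance $\rho I_q$ and $0\le\rho<1$, then
$$\operatorname{Cov}\big\{g(V)g(V'),\,(1-\rho)^2D^+-(1+\rho)^2D^-\big\}=4(1-\rho^2)^2\sum_{k\ge1}k\rho^{k-1}\|g_k\|^2 .\tag{2.1}$$
All terms on the right are nonnegative, so different departures cannot cancel. Adding centred errors that are independent of the covariates leaves the left side unchanged, whatever their correlation. Degree $k$ is most visible when $1-\rho$ is about $1/k$, so we use time lags on all dyadic scales. The unknown $\rho$ is eliminated by matching subjects.

Throughout, $m_i\asymp m$, the covariate correlation satisfies $1-\rho(\tau)\asymp\tau^\alpha$, and $s>0$ is the smoothness at which the test is aimed.

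**Step 1: fit the null model.** Use the observation $j=1$ of each of the first $\lfloor n/2\rfloor$ subjects. Let $\mathcal N_n$ be the $\delta_n$-net of $\mathcal F_0$ in Assumption 4. Split the observations into $J=\lceil32n\delta_n^2/\log n\rceil$ equal groups, discarding any remainder. Let $\operatorname{Med}(f_1,f_2)$ be the median of the group averages of $\{Y-f_1(V)\}^2-\{Y-f_2(V)\}^2$, and set
$$\widehat f=\arg\min_{f_1\in\mathcal N_n}\max_{f_2\in\mathcal N_n}\operatorname{Med}(f_1,f_2).$$
This is a median-of-means estimator in the sense of Lecué and Lerasle (2020). It may be replaced by any $\mathcal F_0$-valued estimator, based on these subjects, that satisfies $\|\widehat f-f\|=O_P(\delta_n)$ uniformly under $H_0$.

**Step 2: select one pair of visits per subject.** Define
$$h=\Big(\frac q{nm^2}\Big)^{1/(2\alpha s+1)},\quad L=\lceil\log_2(1/h)\rceil,\quad \pi_\ell=\min(1,m^22^{-\ell}),\quad \Lambda=\sum_{\ell=0}^L\pi_\ell^{-1/2}.$$
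For each $\ell=0,\dots,L$, assign $\lfloor n\pi_\ell^{-1/2}/(2\Lambda)\rfloor$ of the remaining subjects to scale $\ell$, without looking at the data. Retain such a subject if two of its visits have a lag in $(2^{-\ell-1},2^{-\ell}]$, and keep the first such pair in the order of the indices.

**Step 3: match subjects.** At scale $\ell$, sort the retained subjects by lag and form $M_\ell$ consecutive quadruples, discarding at most three subjects. Label the members of a quadruple $Q$ by $1,2,3,4$ in this order, and let $D_1^\pm,\dots,D_4^\pm$ be computed from their selected pairs. Let $R_Q$ be the product of the two residuals $Y-\widehat f(V)$ of member 1. With $u_\ell=2^{-\alpha\ell}$, put
$$W_Q=\frac{D_3^-D_4^-(D_1^+-D_2^+)-D_3^+D_4^+(D_1^--D_2^-)}{u_\ell\,q^2}.$$
Member 2 supplies the centring in (2.1), and members 3 and 4 supply the coefficients. Finally, let
$$T_n=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{Q\text{ at scale }\ell}R_QW_Q,\qquad \widehat\sigma_n^2=\sum_{\ell=0}^L\frac1{M_\ell^2}\sum_{Q\text{ at scale }\ell}R_Q^2W_Q^2 .\tag{2.2}$$
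The test rejects $H_0$ when $T_n>z\widehat\sigma_n$, where $z$ is a standard normal quantile. It accepts if some $M_\ell$ is zero.

## 3. Theoretical properties

We begin with the null distribution.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 4(i)–(ii) in Appendix A hold. Suppose also that one of the following holds:*

*(a) the covariates are Gaussian as in Assumption 3;*

*(b) they satisfy the moment conditions of Assumption 3′, and $\delta_n\le n^{-3/10}$.*

*Then, uniformly under $H_0$,*
$$T_n/\widehat\sigma_n\xrightarrow{d}\mathrm N(0,1).$$

**Remark 1.** The same critical value serves for sparse and dense data. The error covariance is never estimated. It may be discontinuous in time and may differ between subjects.

For Gaussian $\mu$, define the smoothness class and the alternatives
$$\mathcal S_s=\Big\{f:\sum_{k\ge1}k^s\|f_k\|^2\le K^2,\ \|f\|_8\le K\Big\},\qquad \mathcal F_1(\varepsilon)=\{f\in\mathcal S_s:\operatorname{dist}(f,\mathcal F_0)\ge\varepsilon\}.$$
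This class imposes no low-dimensional structure. If $\mu=\mathrm N(0,\Sigma)$, then $\sum_kk\|f_k\|^2=\mathrm E|\Sigma^{1/2}\nabla f|^2$. Hence $\mathcal S_1$ contains all centred Lipschitz functions whose Lipschitz constant is below a level that does not depend on $q$. Let
$$r_n^2=\Big(\frac q{nm^2}\Big)^{\alpha s/(2\alpha s+1)}+\sqrt{\frac qn}\,\log n.\tag{3.1}$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold, so that the covariates are Gaussian.*

*(i) There are constants $c,C>0$ such that, uniformly over $f\in\mathcal S_s$,*
$$c\operatorname{Var}_\mu(f-\widehat f)-O_P(r_n^2)\le T_n\le C\operatorname{Var}_\mu(f-\widehat f)+O_P(r_n^2),\qquad\widehat\sigma_n=O_P(r_n^2).$$
*This remains true if $\widehat f$ is any $\mathcal S_s$-valued fit computed from the first $\lfloor n/2\rfloor$ subjects.*

*(ii) For every $z$ and $\kappa>0$ there is a constant $A$ such that*
$$\limsup_{n\to\infty}\ \sup\ \mathrm P(T_n\le z\widehat\sigma_n)\le\kappa,$$
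*where the supremum is over $f\in\mathcal F_1(Ar_n)$ and all admissible laws of times, covariates and errors.*

The assumptions on the null class hold for model (1.2). For a fixed $M$, let $\mathcal F_{\rm SI}$ consist of the functions (1.2) with $|\beta|\le M$, $|\theta|=1$ and $\sup|\eta^{(j)}|\le M$ for $0\le j\le\lceil s\rceil$.

**Corollary 1.** *Under Assumptions 1–3, the conclusions of Theorems 1 and 2 hold for $\mathcal F_0=\mathcal F_{\rm SI}$. The conclusion of Theorem 1 also holds under Assumptions 1, 2 and 3′, provided that $q\le n^{1/3}$ and the unit projections of $V(t)$ are uniformly sub-Gaussian.*

**Remark 2.** The first term of (3.1) dominates exactly when
$$m\le m_*=(n/q)^{1/(4\alpha s)}(\log n)^{-(2\alpha s+1)/(2\alpha s)}.$$
We call this the sparse regime. It includes every bounded $m\ge2$. For $s=1$, the sparse rate $r_n$ is $\{q/(nm^2)\}^{1/5}$ for differentiable trajectories, and $\{q/(nm^2)\}^{1/6}$ for continuous-time AR(1) covariates. In the dense regime $m>m_*$, the rate depends on neither $m$ nor $s$.

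**Remark 3.** Part (i) of Theorem 2 does not require a null model. It evaluates the error of any fit in $\mathcal S_s$, up to constant factors and an additive $O_P(r_n^2)$, without a consistent estimator of $f$.

## 4. Lower bounds

Fix the law of the times and covariates, and suppose that it is known. Define
$$\mathcal R_n(\varepsilon)=\inf_\phi\Big\{\sup_{f\in\mathcal F_0}\mathrm E\phi+\sup_{f\in\mathcal F_1(\varepsilon)}\mathrm E(1-\phi)\Big\}.$$
The infimum is over all tests, and both suprema also range over the error laws in Assumption 2.

**Theorem 3.** *Suppose that Assumptions 1, 3 and 4 hold. For every $\kappa>0$ there is $c>0$ such that $\liminf_n\mathcal R_n(cr_n)\ge1-\kappa$ in each of the following cases:*

*(i) $m\le m_*$ and $q\ge q_0$, where $q_0$ depends only on $\alpha,s,\gamma$;*

*(ii) $\alpha=2$, $\rho(\tau)=\cos\tau$ and $q/\log n\to\infty$, with no further restriction on $m$.*

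Theorems 1–3 together give the minimax rate.

**Corollary 2.** *Under Assumptions 1–4, $r_n$ is the minimax separation rate, up to constants, in the following settings:*

*(i) for each admissible covariate law, when $m\le m_*$ and $q\ge q_0$;*

*(ii) over the class of admissible covariate laws, for all admissible $m$, when $\alpha=2$ and $q/\log n\to\infty$.*

**Remark 4.** The factor $q$ arises because the distance travelled by the covariates in a given time varies between subjects by a relative amount $q^{-1/2}$. The logarithm arises from departures spread evenly over about $\log n$ frequency octaves. A change of speed shifts such a spectrum, and only its two ends are affected. Errors with a random covariance can hide the change at both ends, even when the visits are frequent.

The next result shows that two features of the model are indispensable. Some visits must have nearly equal covariates, and the errors must be more than conditionally centred.

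**Theorem 4.** *Suppose that Assumptions 1 and 4 hold, $\mu=\mathrm N(0,I_q)$ and $q\ge\log n$. Suppose that one of the following holds:*

*(i) given the times, the covariates of a subject are jointly Gaussian, with cross-covariances $\rho_{ijl}I_q$ satisfying $\rho_{ijl}\le1-u$ for $j\neq l$ and a fixed $u\in(0,1]$;*

*(ii) Assumption 3 holds, but the errors may depend on the covariates, and the moment conditions of Assumption 2 hold conditionally on both times and covariates.*

*Then for every $\kappa>0$ there is $c>0$ such that $\liminf_n\mathcal R_n\big(c(\log n)^{-s/2}\big)\ge1-\kappa$.*

Case (i) with $u=1$ includes covariates that are independent across visits.

## 5. Conclusions and discussions

For stationary separable Gaussian covariates observed at random times, and errors independent of them, a regression model of moderate entropy can be tested against all smooth alternatives at a polynomial rate whose exponent is free of the dimension. Two visits per subject suffice. Serial dependence of the covariates is the source of the power.

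Several questions remain open. The power analysis uses Gaussianity and separability, although the null limit does not. The tuning uses $\alpha$ and $s$. For $\alpha<2$ we do not claim that the dense rate is optimal, and for $\alpha=2$ its optimality is proved only when $q/\log n\to\infty$. The fit in Step 1 was chosen for its weak moment requirements and is not computationally efficient. Finite-sample performance has not been examined.

## Appendix A: Regularity conditions

The constants $K\ge10$, $K_0$, $K_1$, $\alpha\in(0,2]$, $s>0$ and $\gamma\in(0,1)$ are fixed. Everything else may depend on $n$. Write $t_i=(t_{ij})_j$, $e_i=(e_{ij})_j$ and $N=\sum_im_i$.

**Assumption 1.** We have $q\le n^{1-\gamma}$, $2\le m\le n^{1/\gamma}$, and the $m_i$ are nonrandom with $m\le m_i\le Km$. The $t_{ij}$ are i.i.d. with a density between $1/K$ and $K$ on $[0,1]$.

**Assumption 2.** The subjects are independent, and $V_i$ is independent of $(t_i,e_i)$. For $j\ne l$,
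$$\mathrm E[e_{ij}\mid t_i]=0,\qquad \mathrm E[e_{ij}^8\mid t_i]\le K^8,\qquad \mathrm E[e_{ij}^2e_{il}^2\mid t_i]\ge1/K.$$

**Assumption 3.** The $V_i$ are i.i.d. centred Gaussian processes with $\operatorname{Cov}\{V(t),V(t')\}=\rho(|t-t'|)\Sigma$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$. On $[0,1]$, the function $\rho$ is nonnegative and nonincreasing, and $\tau^\alpha/K\le1-\rho(\tau)\le K\tau^\alpha$.

**Assumption 3′.** The $V_i$ are i.i.d., and $V(t)$ has the same law $\mu$ for all $t$. We have $v=\mathrm E|V(t)|^2\in[q/K,Kq]$ and $\mathrm E[V(t)^\top V(t')]=v\rho(|t-t'|)$, with $\rho$ as in Assumption 3. For $\tau=|t-t'|>0$ and $D^\pm=|V(t)\pm V(t')|^2$, the vector
$$q^{-1/2}\big(\tau^{-\alpha}(D^--\mathrm ED^-),\ D^+-\mathrm ED^+\big)$$
has $L^8$ norm at most $K_1$ and covariance matrix at least $I_2/K_1$.

**Assumption 4.** The following hold for every $\mu$ under consideration.

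(i) $0\in\mathcal F_0$, and $\int\exp(f_0^2/K_0^2)\,d\mu\le2$ for all $f_0\in\mathcal F_0$.

(ii) A known set $\mathcal N_n\subset\mathcal F_0$ is a $\delta_n$-net of $\mathcal F_0$ in $L^2(\mu)$, where
$$\log\#\mathcal N_n\le n\delta_n^2/\log n,\qquad n^{-1/3}\le\delta_n=o\{(q/n)^{1/4}\}.$$

(iii) When $\mu$ is Gaussian, $\sum_kk^s\|(f_0)_k\|^2\le K_0^2$ for all $f_0\in\mathcal F_0$.

**Remark 5.** Random visit times and independence between errors and covariates are also assumed by Chen et al. (2015), in their Assumptions 7 and 2(iii). Assumption 3 implies Assumption 3′ for a suitable $K_1$. Indeed, the vectors $V(t)\pm V(t')$ are then independent with laws $\mathrm N\{0,2(1\pm\rho)\Sigma\}$.

## Appendix B: Proofs of the main results

Below, $n$ is large, and $c,C$ are positive constants that depend only on the fixed constants in the assumptions. All bounds are uniform over the admissible laws. Put $\sigma_n=\Lambda\sqrt{q/n}$. Since $\Lambda\le L+1+C/(m\sqrt h)$ and $L\le C\log n$,
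$$(L+1)\sqrt{q/n}\le\sigma_n\le Cr_n^2\le n^{-c}.\tag{B.1}$$
If $g$ is a difference of two members of $\mathcal F_0$, truncation at $C\sqrt{\log n}$ gives
$$\|g\|_r^r\le(C\log n)^{(r-2)/2}\|g\|^2+C/n,\qquad2\le r\le4.\tag{B.2}$$

### B.1. Auxiliary lemmas

Lemmas 1, 2 and 4 use Assumptions 1, 2 and 3′.

**Lemma 1.** *Under $H_0$ and Assumption 4(i)–(ii), $\|\widehat f-f\|\le C\delta_n$ with probability tending to one.*

*Proof.* Fix $f_1,f_2\in\mathcal N_n$ and let $d_a=f-f_a$. Each loss difference equals $d_1^2-d_2^2+2e(d_1-d_2)$ and has mean $\|d_1\|^2-\|d_2\|^2$. A group has at least $c\delta_n^{-2}\log n$ members. By (B.2), its average has variance at most $C\delta_n^2(\|d_1\|^2+\|d_2\|^2+\delta_n^2)$.

By Chebyshev's inequality, with probability at least $3/4$ the average lies within $(\|d_1\|^2+\|d_2\|^2)/2+C\delta_n^2$ of its mean. By Hoeffding's inequality, the median does so except with probability $e^{-J/8}$. There are at most $e^{J/16}$ pairs $(f_1,f_2)$, and $J\to\infty$. So, with probability tending to one, all pairs satisfy
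$$\tfrac12\|d_1\|^2-\tfrac32\|d_2\|^2-C\delta_n^2\le\operatorname{Med}(f_1,f_2)\le\tfrac32\|d_1\|^2+C\delta_n^2.$$
Take $f_*\in\mathcal N_n$ with $\|f-f_*\|\le\delta_n$. Then
$$\tfrac12\|\widehat f-f\|^2-C\delta_n^2\le\operatorname{Med}(\widehat f,f_*)\le\max_{f_2}\operatorname{Med}(f_*,f_2)\le C\delta_n^2.\qquad\square$$

**Lemma 2.** *With probability tending to one, $M_\ell\asymp n\pi_\ell^{1/2}/\Lambda$ for all $\ell\le L$. On this event, $q\sum_\ell M_\ell^{-1}\asymp\sigma_n^2$.*

*Proof.* Let $\mathsf n$ count the pairs of visits of one subject with lag in $(2^{-\ell-1},2^{-\ell}]$. Then $\mathrm E\mathsf n\asymp m^22^{-\ell}$. Two distinct pairs both qualify with probability at most $C4^{-\ell}$, so $\mathrm E\mathsf n^2\le\mathrm E\mathsf n+C(\mathrm E\mathsf n)^2$. The first and second moment inequalities give $\mathrm P(\mathsf n>0)\asymp\pi_\ell$.

The number retained at scale $\ell$ is therefore a sum of independent indicators with mean of order $n\pi_\ell^{1/2}/\Lambda\ge n/\Lambda^2\ge\sigma_n^{-2}$. Chebyshev's inequality and $(L+1)\sigma_n^2\to0$ prove the first claim. The second follows by summation. $\square$

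**Lemma 3.** *Let $V,V'\sim\mathrm N(0,\Sigma)$ be jointly Gaussian with cross-covariance $\rho\Sigma$, where $0\le\rho<1$ and $\Sigma$ is as in Assumption 3. For $g\in L^4(\mu)$, the left side of (2.1) lies between $K^{-1}$ and $K$ times the right side.*

*Proof.* Rotate so that $\Sigma=\operatorname{diag}(\lambda_a)$, and write $V_a=\lambda_a^{1/2}x_a$ and $V_a'=\lambda_a^{1/2}x_a'$. Suppose first that $g$ is a polynomial, with coefficients $c_\nu$ in the orthonormal Hermite basis in $x$. If the pair $(x_a,x_a')$ is given its own correlation $\rho_a$, then
$$\mathrm E[g(V)g(V')]=\sum_\nu c_\nu^2\prod_a\rho_a^{\nu_a}.$$
The score for $\rho_a$ is, up to an additive constant,
$$\frac{(x_a+x_a')^2}{4(1+\rho_a)^2}-\frac{(x_a-x_a')^2}{4(1-\rho_a)^2}.$$
Differentiate in $\rho_a$ at $\rho_1=\dots=\rho_q=\rho$, multiply by $4(1-\rho^2)^2\lambda_a$, and sum over $a$. This shows that the left side of (2.1) equals
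$$4(1-\rho^2)^2\sum_{\nu\ne0}c_\nu^2\,\rho^{\nu_1+\dots+\nu_q-1}\sum_a\lambda_a\nu_a .$$
The claim follows for polynomials, with equality in (2.1) when $\Sigma=I_q$. Polynomials are dense in $L^4(\mu)$, and both sides of (2.1) are continuous in that norm. $\square$

In Lemma 4 and in Sections B.2 and B.3, we condition on the first half of the subjects and on all visit times, and work on the event of Lemma 2. Distinct quadruples are then independent. Put $g=f-\widehat f$.

Define $W_Q^\circ$ like $W_Q$, but with $D_1^\pm$ and $D_2^\pm$ centred at their conditional means. Define $T_n^\circ$ and $\widehat\sigma_n^\circ$ by (2.2) with $W_Q^\circ$ in place of $W_Q$.

**Lemma 4.** *Suppose that $\|g\|_8\le C$. Then:*

*(a) $\mathrm EW_Q^\circ=0$ and $c\sqrt q\le\|W_Q^\circ\|_2\le\|W_Q^\circ\|_8\le C\sqrt q$.*

*(b) $\mathrm E|T_n-T_n^\circ|+\mathrm E|\widehat\sigma_n-\widehat\sigma_n^\circ|\le C\sigma_n^2$ and $\operatorname{Var}T_n^\circ\le\mathrm E(\widehat\sigma_n^\circ)^2\le C\sigma_n^2$.*

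*(c) Under Assumption 3, with $k_*=h^{-\alpha}/(2K)$,*
$$c\sum_{1\le k\le k_*}\|g_k\|^2-C\sigma_n^2\le\mathrm ET_n^\circ\le C\operatorname{Var}_\mu(g)+C\sigma_n^2.$$

*Proof.* Take $Q$ at scale $\ell$, and let $\rho_1\ge\dots\ge\rho_4$ be the correlations of its four pairs. Then $u_\ell/(4K)\le1-\rho_a\le Ku_\ell$ and $\mathrm ED_a^\pm=2v(1\pm\rho_a)$. Assumption 3′ gives $\|D_a^-\|_8\le Cqu_\ell$ and $\|D_a^+\|_8\le Cq$. After centring, these bounds become $C\sqrt q\,u_\ell$ and $C\sqrt q$.

(a) The mean and the upper bound follow from the independence of the four members. Conditioning on members 1, 3 and 4 and using the covariance bound in Assumption 3′ gives
$$\mathrm E(W_Q^\circ)^2\ge cq^{-3}\,\mathrm E(D_3^+D_4^+)^2\ge cq.$$

(b) Put $\Delta_Q=(\rho_1-\rho_4)/u_\ell$. The quadruples are consecutive and $\rho$ is monotone, so
$$\sum_{Q\text{ at scale }\ell}\Delta_Q\le\frac{1-\rho(2^{-\ell})}{u_\ell}\le K.\tag{B.3}$$
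Since $|\mathrm ED_1^\pm-\mathrm ED_2^\pm|\le Cqu_\ell\Delta_Q$, we have $\|W_Q-W_Q^\circ\|_2\le Cq\Delta_Q$. Also $\|R_Q\|_4\le C$.

Both $|T_n-T_n^\circ|$ and $|\widehat\sigma_n-\widehat\sigma_n^\circ|$ are at most $\sum_\ell M_\ell^{-1}\sum_Q|R_Q(W_Q-W_Q^\circ)|$. By (B.3) and Lemma 2, this has mean at most $C\sigma_n^2$. The second claim follows from $\mathrm E(R_QW_Q^\circ)^2\le\|R_Q\|_4^2\|W_Q^\circ\|_4^2\le Cq$.

(c) Let $V,V'$ be the covariates of member 1. The errors are centred and independent of the covariates, so
$$\mathrm E[R_QW_Q^\circ]=\mathrm E[g(V)g(V')W_Q^\circ].\tag{B.4}$$
This equals
$$\frac{4v^2}{u_\ell q^2}\operatorname{Cov}\big\{g(V)g(V'),\ (1-\rho_3)(1-\rho_4)D_1^+-(1+\rho_3)(1+\rho_4)D_1^-\big\}.$$
Replacing $\rho_3$ and $\rho_4$ by $\rho_1$ changes it by at most $C\sqrt q\,\Delta_Q$, by the Cauchy–Schwarz inequality. By (B.3), the total change in $\mathrm ET_n^\circ$ is at most $C\sigma_n^2$. After the replacement, Lemma 3 shows that the total lies between constant multiples of $\sum_{k\ge1}A_k\|g_k\|^2$, where
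$$A_k=\sum_{\ell=0}^L\frac{u_\ell}{M_\ell}\sum_{Q\text{ at scale }\ell}k\rho_1(Q)^{k-1}.$$

The $u_\ell$ form a geometric sequence, so $A_k\le C\sum_\ell ku_\ell e^{-ku_\ell/(4K)}\le C$. For $k\le k_*$, take the smallest $\ell$ with $u_\ell\le1/(2Kk)$. Then $1\le\ell\le L$ and $ku_\ell\ge1/(8K)$. At this scale $\rho_1^{k-1}\ge\{1-1/(2k)\}^{k-1}\ge1/2$. The other scales contribute nonnegative terms, so $A_k\ge1/(16K)$. $\square$

### B.2. Proof of Theorem 1

By Lemma 1 we may assume that $\|g\|\le C\delta_n$. All moments of $g$ are bounded, so interpolation gives $\|g\|_8\to0$.

Let $E_Q$ be the product of the two errors of member 1. Define $T_n^e$ and $\widehat\sigma_n^e$ by (2.2) with $E_QW_Q^\circ$ in place of $R_QW_Q$. The variables $E_Q$ and $W_Q^\circ$ are independent. By Assumption 2 and Lemma 4(a), their product has mean zero, variance of order $q$, and fourth moment at most $Cq^2$.

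Thus $\operatorname{Var}T_n^e\asymp\sigma_n^2$, and the fourth moments of the summands of $T_n^e$ add up to at most
$$Cq^2\sum_\ell M_\ell^{-3}\le C\sigma_n^6=o(\sigma_n^4).$$
Lyapunov's theorem gives asymptotic normality of $T_n^e$. The same bound and Chebyshev's inequality give $(\widehat\sigma_n^e)^2/\operatorname{Var}T_n^e\to1$ in probability.

Next, $\|R_Q-E_Q\|_4\le C\|g\|_8\to0$. Hence $\operatorname{Var}(T_n^\circ-T_n^e)=o(\sigma_n^2)$ and $\widehat\sigma_n^\circ-\widehat\sigma_n^e=o_P(\sigma_n)$. By Lemma 4(b), it remains to prove that $\mathrm ET_n^\circ=o(\sigma_n)$.

In case (a), Lemma 4(c) and (B.1) give $|\mathrm ET_n^\circ|\le C\delta_n^2+C\sigma_n^2=o(\sigma_n)$.

In case (b), identity (B.4) still holds. Hölder's inequality, (B.2) and (B.1) give
$$|\mathrm ET_n^\circ|\le C(L+1)\sqrt q\,\|g\|_{16/7}^2\le C\sigma_n\sqrt n\,(\log n)^{1/8}\delta_n^{7/4}=o(\sigma_n),$$
because $\delta_n^{7/4}\le n^{-21/40}$. $\square$

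### B.3. Proof of Theorem 2

We have $\|g\|_8\le C$ and $\sum_kk^s\|g_k\|^2\le C$, whether $\widehat f$ lies in $\mathcal F_0$ or in $\mathcal S_s$. Therefore
$$\sum_{k>k_*}\|g_k\|^2\le Ch^{\alpha s}\le Cr_n^2.$$
Part (i) now follows from Lemma 4 and (B.1).

If $f\in\mathcal F_1(Ar_n)$ and $\widehat f\in\mathcal F_0$, then $\operatorname{Var}_\mu(g)\ge A^2r_n^2$. Hence $\mathrm ET_n^\circ\ge(cA^2-C)r_n^2$, while
$$\mathrm E\big(|T_n-\mathrm ET_n^\circ|+|z|\widehat\sigma_n\big)\le C(1+|z|)r_n^2.$$
Markov's inequality proves part (ii) for large $A$. $\square$

### B.4. Proof of Corollary 1

We verify Assumption 4. Part (i) holds because $\eta$ is bounded and $Z^\top\beta$ is sub-Gaussian.

For part (iii), put $\widetilde f(x)=f(\Sigma^{1/2}x)$. Under the standard Gaussian law,
$$\sum_kk(k-1)\cdots(k-j+1)\|f_k\|^2=\mathrm E|\nabla^j\widetilde f|^2.$$
For $f\in\mathcal F_{\rm SI}$ and $1\le j\le\lceil s\rceil$, the right side is bounded independently of $q$.

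For part (ii), the map $(\beta,\theta)\mapsto f$ is Lipschitz into $L^2(\mu)$. By the sub-Gaussian tail bound, it suffices to approximate $\eta$ uniformly, to within $c\delta$, on $[-C\log(1/\delta),C\log(1/\delta)]$. The usual covers of Euclidean balls and of bounded Lipschitz functions give a $\delta$-net inside $\mathcal F_{\rm SI}$, the same for all $\mu$. Its log-cardinality is at most $C(q+\delta^{-1})\log(1/\delta)$.

We may therefore take $\delta_n^2=C(q/n+n^{-2/3})\log^2n$. This is $o(\sqrt{q/n})$ by Assumption 1, and $\delta_n\le n^{-3/10}$ for large $n$ when $q\le n^{1/3}$. $\square$

### B.5. Proof of Theorem 3

The covariate law is known, so a linear change of variables lets us take $\Sigma=I_q$. We use the following bound on total variation distance:
$$\operatorname{TV}\{\mathrm N(0,\Omega_0),\mathrm N(0,\Omega_1)\}\le\tfrac12|\Omega_1-\Omega_0|_F\qquad\text{if }\Omega_0,\Omega_1\succeq I.\tag{B.5}$$
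To see this, put $\Delta=\Omega_1-\Omega_0$. The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\Omega_0^{-1}\Delta\Omega_1^{-1}\Delta)\le\frac12|\Delta|_F^2$, and Pinsker's inequality applies.

Put $k_\lambda(x,x')=\exp\{-\lambda|x-x'|^2/(2q)\}$. In what follows, $a\in(0,1)$ is a small fixed number, and $C$ does not depend on it.

**Lemma 5.** *Let $\Gamma$ be a measure of mass $\varepsilon^2$ with compact support in $[\lambda_0,\infty)$, where $\lambda_0\ge1$. Suppose that*
$$\varepsilon\to0,\qquad\delta_n/\varepsilon\to0,\qquad\int\lambda^s\,d\Gamma\le a,\qquad(1+4\lambda_0/q)^{-q/2}\le N^{-3}.\tag{B.6}$$
*Let $f$ be a centred Gaussian field on $\mathbb R^q$ with covariance $k_\Gamma=\int k_\lambda\,d\Gamma(\lambda)$.*

*(a) With probability at least $1-Ca-o(1)$, $f\in\mathcal F_1(\varepsilon/4)$.*

*(b) Suppose that the errors contain an independent $\mathrm N(0,1)$ white noise component. If each subject is given its own independent copy of $f$, the law of the data changes by $o(1)$ in total variation.*

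*Proof.* For a standard Gaussian pair with correlation $\rho$, $|V-V'|^2$ has the law of $2(1-\rho)\chi_q^2$. Hence
$$\sum_k\rho^k\,\mathrm E\|f_k\|^2=\int\{1+2\lambda(1-\rho)/q\}^{-q/2}\,d\Gamma(\lambda).$$
The integrand is the generating function of a negative binomial law. Its $j$th factorial moment is $\lambda^j\prod_{i<j}(1+2i/q)$, so its $s$th moment is at most $C\lambda^s$. Thus $\mathrm E\sum_kk^s\|f_k\|^2\le Ca$. Also $\mathrm E\|f\|_8^8=105\varepsilon^8$. Markov's inequality shows that $f\in\mathcal S_s$ with probability at least $1-Ca-o(1)$.

For independent $V,V'$, (B.6) gives
$$\mathrm E\,k_\Gamma(V,V')^2\le\varepsilon^4N^{-3}.\tag{B.7}$$
So $f-\int f\,d\mu$ is a Gaussian element of $L^2(\mu)$ whose covariance eigenvalues $\omega_j$ satisfy $\sum\omega_j\ge\varepsilon^2(1-N^{-3/2})$ and $\sum\omega_j^2\le\varepsilon^4N^{-3}$.

For i.i.d. standard normal $\zeta_j$, Lemma 1 of Laurent and Massart (2000) gives
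$$\mathrm P\Big\{\sum\omega_j(\zeta_j^2-1)\le-x\Big\}\le\exp\Big\{-x^2\Big/\Big(4\sum\omega_j^2\Big)\Big\}.$$
By Anderson's (1955) inequality, shifting a centred ball cannot increase its probability under a centred Gaussian law. Taking $x=\varepsilon^2/2$, we obtain for every $f_0$
$$\mathrm P\{\operatorname{Var}_\mu(f-f_0)\le\varepsilon^2/4\}\le e^{-N^3/16}.$$
A union bound over $\mathcal N_n$, which has at most $e^n$ points, and $\delta_n\le\varepsilon/4$ prove (a).

For (b), condition on the times, the covariates and the remaining part of the errors. The two Gaussian laws have the same mean, and their covariances differ only between subjects. By (B.5) and (B.7), the expected distance is at most $(N^2\varepsilon^4N^{-3})^{1/2}\to0$. $\square$

Let $\mathrm P_1$ be the law of the data when each subject has its own copy of $f$. Let $\mathrm P_0$ be any law with $f=0$ and admissible errors. Averaging the type II error over the prior and applying Lemma 5 gives
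$$\mathcal R_n(\varepsilon/4)\ge1-\operatorname{TV}(\mathrm P_0,\mathrm P_1)-Ca-o(1).\tag{B.8}$$
It suffices to obtain $\operatorname{TV}(\mathrm P_0,\mathrm P_1)\le Ca+o(1)$ with $\varepsilon^2\ge car_n^2$.

**Case (i).** Let $\Gamma$ put mass $\varepsilon^2=ah^{\alpha s}$ at $\lambda=h^{-\alpha}$. Since $m\le m_*$, we have $\varepsilon^2\ge ar_n^2/2$.

Note that $\lambda\ge n^{\gamma\alpha/(2\alpha s+1)}$ and $N\le Kn^{1+1/\gamma}$, and that $(1+4\lambda/q)^{-q/2}$ decreases in $q$. So (B.6) holds for $q\ge q_0$ if $q_0$ is large enough. We also take $q_0>4+2/\alpha$.

Under $\mathrm P_1$, let the errors be $\mathrm N(0,1)$ white noise. Under $\mathrm P_0$, add to this noise an independent stationary Gaussian process with covariance $\varepsilon^2\,\mathrm Ek_\lambda\{V(t),V(t')\}$. Both error laws satisfy Assumption 2.

For a lag $\tau$, put $x=\lambda\{1-\rho(\tau)\}$. By the mean value theorem,
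$$\operatorname{Var}k_\lambda\{V(t),V(t+\tau)\}=\Big(1+\frac{4x}q\Big)^{-q/2}-\Big(1+\frac{4x}q+\frac{4x^2}{q^2}\Big)^{-q/2}\le\frac{2x^2}q\Big(1+\frac{4x}{q_0}\Big)^{-q_0/2}.$$
We have $x\asymp\lambda\tau^\alpha$, and the lag has a bounded density. So the average of this variance over the lag is at most $C\lambda^{-1/\alpha}/q=Ch/q$. Applying (B.5) conditionally on times and covariates,
$$\operatorname{TV}(\mathrm P_0,\mathrm P_1)^2\le C\varepsilon^4nm^2h/q=Ca^2.$$

**Case (ii).** By case (i) we may assume that $m>m_*$. Put
$$\vartheta=a\sqrt{q/n},\qquad\lambda_0=n^{\gamma/(8s)},\qquad\lambda_1=\lambda_0^2,\qquad d\Gamma=\vartheta\,\mathbf 1_{[\lambda_0,\lambda_1]}\,d\lambda/\lambda.$$
Then $\varepsilon^2=\vartheta\log\lambda_0\ge car_n^2$ and $\int\lambda^sd\Gamma\le an^{-\gamma/4}/s$, so (B.6) holds. We construct errors whose random covariance absorbs the dependence of $k_\Gamma$ on the trajectory.

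*Expansion along a trajectory.* Write $V(t)=U_1\cos t+U_2\sin t$ with independent standard Gaussian vectors $U_1,U_2$. A trigonometric calculation gives
$$\frac{|V(t)-V(t')|^2}{2q}=y(1+x),\qquad y=1-\cos(t-t'),\qquad x=b_0\chi_0+b_1\chi_1+b_2\chi_2,$$
where $\chi_0=1$, $\chi_1=\cos(t+t')$, $\chi_2=\sin(t+t')$ and
$$b_0=\frac{|U_1|^2+|U_2|^2}{2q}-1,\qquad b_1=\frac{|U_2|^2-|U_1|^2}{2q},\qquad b_2=-\frac{U_1^\top U_2}q.$$
The vector $b=(b_0,b_1,b_2)$ satisfies $\mathrm E|b|^2=3/q$. By Bernstein's inequality, the event $\mathcal E$ that $|b|^2\le1/72$ for every subject has probability at least $1-Cne^{-cq}\to1$.

Along the trajectory, $k_\Gamma$ equals $\vartheta\Psi(y,x)$, where
$$\Psi(y,x)=\int_{\lambda_0}^{\lambda_1}e^{-\lambda y(1+x)}\frac{d\lambda}\lambda,\qquad\partial_x\Psi=\frac{e^{-\lambda_1y(1+x)}-e^{-\lambda_0y(1+x)}}{1+x}.$$
Let $p_j(w)=w^je^{-w}/j!$. Expanding in $x$ and integrating gives, for $|x|<1$,
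$$\Psi(y,x)=\Psi(y,0)+\sum_{k\ge1}x^kF_k,\qquad F_k=\frac{(-1)^{k-1}}k\sum_{j=0}^{k-1}\{p_j(\lambda_1y)-p_j(\lambda_0y)\}.$$
For a word $\nu\in\{0,1,2\}^k$ of length $|\nu|=k\ge1$, put $b_\nu=\prod_ib_{\nu_i}$ and $G_\nu=F_k\prod_i\chi_{\nu_i}$. On $\mathcal E$ we obtain the absolutely convergent expansion
$$\Psi(y,x)=\Psi(y,0)+\sum_\nu b_\nu G_\nu(t,t').\tag{B.9}$$
The kernels $G_\nu$ do not depend on the covariates.

*Bounds on the kernels.* Say that a kernel has *size at most $B$* if it equals $P^+-P^-$, where $P^\pm$ are positive semidefinite and $P^+(t,t)+P^-(t,t)\le B$ for all $t$. Size is subadditive. By the Schur product theorem it is also submultiplicative.

The kernel $\chi_1=\cos t\cos t'-\sin t\sin t'$ has size at most one. So do $\chi_0$ and $\chi_2$, the latter by shifting both times by $\pi/4$.

Let $\mathcal L_j$ be the Laguerre polynomials, let $\zeta\sim\mathrm N(0,I_2)$, and put $\mathbf w(t)=(\cos t,\sin t)^\top$. Then $|\mathbf w(t)-\mathbf w(t')|^2=2y$, and
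$$p_j(\lambda y)=\mathrm E\Big[\mathcal L_j(|\zeta|^2/2)\cos\big(\sqrt\lambda\,\zeta^\top\{\mathbf w(t)-\mathbf w(t')\}\big)\Big].\tag{B.10}$$
To verify this, multiply by $\omega^j$, with $|\omega|<1$, and sum over $j$. The generating function
$$\sum_j\omega^j\mathcal L_j(|\zeta|^2/2)=(1-\omega)^{-1}\exp\Big\{-\frac{\omega|\zeta|^2}{2(1-\omega)}\Big\}$$
is the density of $\mathrm N\{0,(1-\omega)I_2\}$ relative to $\mathrm N(0,I_2)$. So both sides of (B.10) sum to $e^{-(1-\omega)\lambda y}$.

The $\mathcal L_j$ are orthonormal for the exponential law of $|\zeta|^2/2$, so $\mathrm E|\mathcal L_j(|\zeta|^2/2)|\le1$. The cosine in (B.10) is a positive semidefinite kernel with unit diagonal. Splitting $\mathcal L_j$ into its positive and negative parts shows that $p_j(\lambda y)$ has size at most one, for every $\lambda$.

Consequently $G_\nu=P_\nu^+-P_\nu^-$ has size at most two. This bound does not grow with $\lambda_1/\lambda_0$, whereas $\varepsilon^2/\vartheta=\log(\lambda_1/\lambda_0)$ does.

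*Construction of the errors.* For each subject, draw independent variables $\xi_\nu$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, independently of times and covariates. Define
$$\Omega_\xi=\sum_\nu6^{-|\nu|}\big\{(1+\xi_\nu)P_\nu^++(1-\xi_\nu)P_\nu^-\big\}.$$
This kernel is positive semidefinite, and its diagonal is at most $4\sum_{k\ge1}3^k6^{-k}=4$.

Given $\xi$ and the times, let the errors be centred Gaussian. Their covariance is $I+\Omega_\xi$ under $\mathrm P_1$, and $I+\Omega_\xi+\vartheta\Psi(y,0)$ under $\mathrm P_0$. Here $I$ is white noise, and the kernels are evaluated at the visit times. The kernel $\Psi(y,0)$ is positive semidefinite because it is a mixture of Gaussian kernels in $\mathbf w(t)$. The conditional variances lie in $[1,6]$, so both error laws satisfy Assumption 2.

*Comparison of the two laws.* Fix the times and covariates in $\mathcal E$. Under $\mathrm P_1$, (B.9) shows that a subject's responses, given $\xi$, are centred Gaussian with covariance
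$$I+\vartheta\Psi(y,0)+\Omega_{\xi+d},\qquad d_\nu=\vartheta\,6^{|\nu|}b_\nu.$$
Under $\mathrm P_0$ the same formula holds with $d=0$. The two response laws are therefore images of the laws of $\xi+d$ and $\xi$ under one Markov kernel. That kernel may be defined arbitrarily wherever the formula does not give a covariance matrix.

Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. The square root of the density of $\xi_\nu$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So a shift by $d_\nu$ gives $H^2\le\pi^2d_\nu^2/4$. Since $H^2$ is subadditive over products and does not increase under Markov kernels, one subject contributes at most
$$\frac{\pi^2}4\sum_\nu d_\nu^2=\frac{\pi^2}4\vartheta^2\sum_{k\ge1}(36|b|^2)^k\le C\vartheta^2|b|^2.$$
Sum over subjects, use $\operatorname{TV}\le H$, and average over times and covariates. This gives
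$$\operatorname{TV}(\mathrm P_0,\mathrm P_1)\le\mathrm P(\mathcal E^c)+(Cn\vartheta^2/q)^{1/2}\le o(1)+Ca.$$
Taking $a$ small in (B.8) completes the proof. $\square$

### B.6. Proof of Theorem 4

In case (ii), set $u=1$. Let $\Gamma$ put mass $\varepsilon^2=a\lambda^{-s}$ at $\lambda=A\log n$. Since $q\ge\log n$, a sufficiently large constant $A$ gives
$$(1+4u\lambda/q)^{-q/2}\le(1+4uA)^{-(\log n)/2}\le N^{-3}.$$
Thus Lemma 5 and (B.8) apply, with $\mathrm N(0,1)$ white noise under $\mathrm P_1$.

In case (i), let the errors under $\mathrm P_0$ be i.i.d. $\mathrm N(0,1+\varepsilon^2)$. Given times and covariates, the two covariance matrices have the same diagonal. Each off-diagonal difference has second moment at most $\varepsilon^4N^{-3}$. So (B.5) gives $\operatorname{TV}(\mathrm P_0,\mathrm P_1)\to0$.

In case (ii), regard each subject's own copy of the field as part of its error. These errors satisfy the conditional moment conditions, so $\mathrm P_1$ is itself a null law, and we take $\mathrm P_0=\mathrm P_1$. In both cases (B.8) proves the claim. $\square$
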